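\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Mean Backlog of $\alpha$-Weighted\\
Scheduling Policies with $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady-state mean backlog of the MW-$\alpha$ scheduling policy
in single-hop switched networks with $M$ queues, $0/1$ schedules, and
independent Bernoulli arrivals of load $\rho$. For fixed $\alpha\ge1$, it is
known to be at most a polynomial in $M$ divided by $1-\rho$. We show that
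this fails for every $\alpha\in(0,1)$, and we determine by how much. Let
$1/\kappa$ be the smallest positive slack of a schedule in a normalized
facet inequality of the capacity region. As $\rho\to1$ along a fixed ray,
$(1-\rho)$ times the mean backlog is asymptotically at most
$\kappa^{1/\alpha-1}$, up to a factor polynomial in $M$ for fixed $\alpha$.
Every network can be extended by two queues, without changing $\kappa$, so
that this bound is attained up to such a factor. Consequently, the worst
heavy-traffic constant among networks with $M$ queues is
$M^{(1/\alpha-1)(1/2+o(1))M}$. We also construct, for each $\rho$ near $1$,
a conflict graph with $O(\log\frac1{1-\rho})$ queues on which the mean
backlog is at least of order $(1-\rho)^{-1/\alpha}$.
\end{abstract}

\section{Introduction}

The subject of this paper is the way in which the backlog under an
$\alpha$-weighted scheduling policy depends on the network being scheduled.
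The setting is the switched network model \cite{TE,SW}, in which only
certain sets of queues can be served together. Input-queued switches and
wireless networks with interference constraints are the standard examples.

The Maximum-Weight-$\alpha$ (MW-$\alpha$) policy gives a queue of length $q$
the weight $q^\alpha$, and serves a feasible set of largest total weight. It
is stable at every load $\rho<1$, for every $\alpha>0$. Shah, Tsitsiklis,
and Zhong \cite{STZ} proved that the steady-state backlog has an exponential
tail above a certain threshold. Their decay rate is explicit: for every
$\alpha$, it is at least $1-\rho$ divided by a polynomial in the number $M$
of queues. The threshold is left unspecified. When $\alpha<1$, their proof
has to smooth the Lyapunov function near empty queues, and it produces a
threshold of order $(1-\rho)^{-1/\alpha}$.

We ask whether the queues really reach such a threshold. Can a policy with
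$\alpha<1$ hold a backlog far above the scale set by its own tail decay? If
so, which feature of the network is responsible? We find that it can, and
that the cause is a schedule that misses a facet of the capacity region by a
very small amount.

\paragraph{Related Prior Work.}
The closest work is \cite{STZ}, whose model and drift approach we use. For
$\alpha\ge1$, the classical drift argument bounds the mean backlog by a
polynomial in $M$ divided by $1-\rho$, whatever the schedules are
(cf.\ \cite{KM}). For $\alpha=1$, asymptotically exact steady-state formulas
are available for a single bottleneck \cite{ES}, for input-queued switches
\cite{MS}, and for certain linear combinations of queue lengths in general
networks \cite{HM}. For general $\alpha$, Stolyar \cite{St} obtained a
diffusion limit under complete resource pooling, and Shah and Wischik
\cite{SW} proved multiplicative state space collapse without that
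assumption. These results do not give the dependence of the mean backlog on
the network when $\alpha<1$.

Small values of $\alpha$ have generally been viewed favorably. Keslassy and
McKeown \cite{KM} conjectured that the delay in an input-queued switch
decreases as $\alpha$ decreases, and \cite{SW} gives supporting evidence
from fluid models. Ji, Athanasopoulou, and Srikant \cite{JAS} found, in
networks with at most four links, that letting $\alpha\to0$ need not be
optimal in heavy traffic. Our results show that, in general networks, each
fixed $\alpha<1$ can be worse than $\alpha=1$ by a superexponential factor.
They do not refute the conjecture for input-queued switches.

Exponentially large queues under MW-$1$ are known when an adversary controls
the arrivals and service rates \cite{LJA}. Here, the schedules are fixed and
the arrivals are i.i.d. Recently, Liang, Tang, and Xu \cite{LTX} identified a
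geometric threshold for finite-horizon peaks under MW-$1$. For $0/1$
schedules and Bernoulli arrivals, that threshold is again at most a
polynomial in $M$ divided by $1-\rho$.

\paragraph{Our Contributions.}
Fix $\alpha\in(0,1)$, and consider single-hop networks with $0/1$ schedules
and independent Bernoulli arrivals. We bound the heavy-traffic constant of
any such network by $\kappa^{1/\alpha-1}$ times a polynomial in $M$, where
$\kappa$ is the reciprocal of the smallest positive facet slack. No resource
pooling condition is needed. The proof uses a Lyapunov function that is
smoothed at a scale growing with the load, and then tilted to compensate for
the smoothing error.

We then show that, among networks with any given value of $\kappa$, this
bound is sharp up to the polynomial factor. Together with a theorem of Alon
and V\~u \cite{AV} on ill-conditioned matrices, this determines the
logarithm of the worst-case constant to first order. Finally, we show that
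the order $(1-\rho)^{-1/\alpha}$ is attained in a conflict graph with
logarithmically many queues, at most three of which can be served at once.

\paragraph{Organization of the Paper.}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:results}
states the results. Section~\ref{sec:drift} contains the main drift
inequality, from which Section~\ref{sec:upper} derives the upper bounds.
Section~\ref{sec:lower} proves a general lower bound, and
Section~\ref{sec:worst} applies it to specific networks. We close with a
discussion in Section~\ref{sec:disc}. The Appendix examines the polynomial
factor in the upper bound.

\section{Model and Notation}\label{sec:model}

\subsection{Notation}
We write $\|x\|_p$ for the $\ell_p$-norm and $e_i$ for the $i$th unit
vector. Powers of vectors and inequalities between them are componentwise.
We abbreviate
\[
\|x\|=\|x\|_{1+\alpha},\qquad \|x\|_*=\|x\|_{1+1/\alpha},\qquad
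m=M^{\alpha/(1+\alpha)}.
\]
These two norms on $\R^M$ are dual to each other, and
\begin{equation}\label{eq:norms}
\|x\|_1\le m\|x\|,\qquad \|x\|_*\le m\|x\|_\infty,\qquad
\|x\|\le \frac Mm\|x\|_\infty,\qquad m^{1/\alpha}=\frac Mm .
\end{equation}

\subsection{Switched Network Model}

\paragraph{The Model.}
A \emph{network} with $M$ queues is a set $\cS\subset\{0,1\}^M$ of schedules
that contains every $e_i$ and is closed under changing ones to zeros. The
latter requirement only says that offered service may go unused. We identify
a schedule with the set of queues that it serves. If the schedules are the
independent sets of a graph, we call $\cS$ a \emph{conflict graph network}.

Time is discrete, and the queue vector evolves as
\[
Q(\tau+1)=Q(\tau)-s(\tau)+a(\tau).
\]
Here $s(\tau)\in\cS$, with $s(\tau)\le Q(\tau)$, is the service actually
delivered. The arrivals $a_i(\tau)$ are independent Bernoulli variables with
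means $\lambda_i$.

\paragraph{Capacity Region and Slack Ratio.}
Let $P$ be the convex hull of $\cS$. Since $P$ is full-dimensional and
downward closed in $\R_+^M$, we have
\[
P=\{x\in\R_+^M:\ \xi\cdot x\le1\text{ for all }\xi\in\Xi\},
\]
where $\Xi\subset[0,1]^M$ has one element for each facet not of the form
$x_i=0$. For each $\xi\in\Xi$, there are $M$ linearly independent schedules
that are \emph{tight}, meaning that $\xi\cdot\sigma=1$. The \emph{load} of
$\lambda$ is $\rho(\lambda)=\max_{\xi\in\Xi}\xi\cdot\lambda$. We always write
$\eps=1-\rho(\lambda)$.

\begin{definition}
The \emph{slack ratio} of $\cS$ is
\[
\kappa(\cS)=\max\Big\{\frac1{1-\xi\cdot\sigma}:\
\xi\in\Xi,\ \sigma\in\cS,\ \xi\cdot\sigma<1\Big\}.
\]
\end{definition}

We have $\kappa\ge1$, with equality if $\Xi$ consists of $0/1$ vectors, as
it does for an input-queued switch. Deleting queues cannot increase
$\kappa$, because the facet normals of the smaller network are restrictions
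of elements of $\Xi$. The smallest positive slack also appears in \cite{ES},
where $\alpha=1$ and it affects only lower-order terms.

\paragraph{The MW-$\alpha$ Policy.}
For $y\in\R_+^M$, let $w(y)=\max_{\sigma\in\cS}\sigma\cdot y$. Note that
\begin{equation}\label{eq:w}
\lambda\cdot y\le\rho(\lambda)\,w(y),\qquad
w(y)\ge\|y\|_\infty\ge\|y\|_*/m .
\end{equation}
The MW-$\alpha$ policy chooses $s(\tau)$ so that
$s(\tau)\cdot Q(\tau)^\alpha=w(Q(\tau)^\alpha)$. Ties are broken by a fixed,
possibly randomized, rule that depends on the current state. All of our
bounds hold for every such rule.

When $\rho(\lambda)<1$, the chain has a unique stationary distribution,
whose moments are all finite \cite[Theorem 3.2]{STZ}. We write $Q,s,a$ for
the state, service, and arrivals in a stationary timeslot. The \emph{drift}
of a function $V$ at a state $q$ is
\[
\Delta V(q)=\E[V(Q(\tau+1))-V(Q(\tau))\mid Q(\tau)=q].
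\]

\section{Summary of Results}\label{sec:results}

\subsection{Heavy-traffic regime}
Define the \emph{heavy-traffic constant} of $\cS$ under MW-$\alpha$ by
\[
C_\alpha(\cS)=\sup_{\mu\ge0:\ \rho(\mu)=1}\ \limsup_{\eps\downarrow0}\
\eps\,\E\|Q\|_1,\qquad\text{where }\lambda=(1-\eps)\mu .
\]
Our main result bounds this constant in terms of the slack ratio.

\begin{theorem}\label{thm:kappa}
Let $\alpha\in(0,1)$, and let $\cS$ be a network with $M$ queues and slack
ratio $\kappa$.
\begin{itemize}
\item[(a)] We have
$C_\alpha(\cS)\le120\,M^3\,(8M^2\kappa)^{1/\alpha-1}$.
\item[(b)] By adding two queues and one schedule (with its subsets) to
$\cS$, one can obtain a network $\cS^+$ with $\kappa(\cS^+)=\kappa$ and
\[
C_\alpha(\cS^+)\ge\frac1{72}\Big(\frac{\kappa}{2M+4}\Big)^{1/\alpha-1}.
\]
\end{itemize}
\end{theorem}

Let $C^*_\alpha(M)$ be the largest heavy-traffic constant among networks
with $M$ queues. Its growth changes abruptly at $\alpha=1$. Part (a) below
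is the classical bound, included for comparison.

\begin{theorem}\label{thm:worst}
\leavevmode
\begin{itemize}
\item[(a)] If $\alpha\ge1$, then $C^*_\alpha(M)\le\alpha M^{1+1/\alpha}$.
\item[(b)] If $\alpha\in(0,1)$ is fixed, then, as $M\to\infty$,
\[
C^*_\alpha(M)=M^{(1/\alpha-1)(1/2+o(1))M}.
\]
\item[(c)] For each $n\ge1$, there is a conflict graph network
$\mathcal N_n$ with $5n+2$ queues, and at most three queues in any schedule,
such that
$C_\alpha(\mathcal N_n)\ge\frac1{72}(2^n/6)^{1/\alpha-1}$ for all
$\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

\subsection{Fixed load}
The same phenomenon occurs before the heavy-traffic limit is taken. Among
bounds that are polynomial in $M$, the best possible power of $1/\eps$ is
exactly $1/\alpha$.

\begin{theorem}\label{thm:load}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] For every network with $M$ queues and load $1-\eps<1$, the
MW-$\alpha$ policy satisfies $\E\|Q\|_1\le2M(4M/\eps)^{1/\alpha}$.
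\item[(b)] There are constants $c_\alpha,\eps_\alpha>0$ with the following
property. For every $\eps\in(0,\eps_\alpha]$, there are a network
$\mathcal N_n$ with $M\le5\log_2(1/\eps)$ queues and an arrival vector of
load $1-\eps$ for which
\[
\E\|Q\|_1\ge c_\alpha\,\eps^{-1/\alpha}\ \text{ under MW-}\alpha,
\qquad
\E\|Q\|_1\le 3M/\eps\ \text{ under MW-}1 .
\]
\end{itemize}
\end{theorem}

Part (a) is the argument of \cite{STZ} with the constants made explicit;
part (b) is the new statement. Summing the tail bound in
\cite[Theorem 3.2(b)]{STZ}, whose threshold is called $B'$, gives
$\E\|Q\|_1\le mB'+100M^2/\eps$. Our lower bounds therefore show that, for
any $\alpha<1$, the threshold $B'$ cannot be a polynomial in $M$ divided by
$\eps$.

\section{A Drift Inequality for a Smoothed Workload Norm}\label{sec:drift}

Throughout this section, $\alpha\in(0,1)$. The gradient of $\|\cdot\|$ is
then only H\"older continuous, which makes the second-order terms in its
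drift large. Smoothing reduces these terms, but it also perturbs the
gradient, so that the policy no longer maximizes the right weights. We deal
with this in two steps. First, we smooth a function of the critical
workloads only. The perturbation is then harmless whenever the chosen
schedule is tight for all critical facets. Second, we subtract a linear
term, which gains an amount proportional to $1/\kappa$ in every other
timeslot.

\subsection{The Workload Norm}
For a closed convex cone $K\subset\R_+^M$, define
\[
H(x)=\max\{p\cdot x:\ p\in K,\ \|p\|_*\le1\},\qquad x\in\R^M.
\]
This function is nonnegative, convex, nondecreasing, positively homogeneous,
and $1$-Lipschitz for $\|\cdot\|$. Where $H(x)>0$, strict convexity of the
dual norm implies that the maximizer $v(x)$ is unique. Hence
$\nabla H(x)=v(x)$, and $\|v(x)\|_*=1$.

\begin{lemma}\label{lem:holder}
If $H(x)>0$ and $H(x')>0$, then
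$\|v(x')-v(x)\|_*\le2\big(\|x'-x\|/H(x)\big)^\alpha$.
\end{lemma}

\begin{proof}
Let $r=1+1/\alpha$. Optimizing first over the direction and then over the
length shows that $p=H(x)^\alpha v(x)$ maximizes $p\cdot x-\|p\|_*^r/r$ over
$K$. Define $p'$ in the same way from $x'$. The optimality conditions give
\[
(x-p^{1/\alpha})\cdot(p'-p)\le0,\qquad
(x'-(p')^{1/\alpha})\cdot(p-p')\le0 .
\]
We add these, and use $|b^{1/\alpha}-c^{1/\alpha}|\ge|b-c|^{1/\alpha}$ for
$b,c\ge0$, to obtain
\[
\|p'-p\|_*^r\le(p'-p)\cdot\big((p')^{1/\alpha}-p^{1/\alpha}\big)
\le\|p'-p\|_*\,\|x'-x\| .
\]
Thus $\|p'-p\|_*\le\|x'-x\|^\alpha$. The normalized vectors $v(x)$ and
$v(x')$ are at distance at most $2\|p'-p\|_*/\|p\|_*$, and
$\|p\|_*=H(x)^\alpha$.
\end{proof}

For nonzero $q\ge0$, let $u(q)=(q/\|q\|)^\alpha$. This is the normalized
weight vector, so the policy satisfies $u(q)\cdot s=w(u(q))$. When
$K=\R_+^M$, we have $H(q)=\|q\|$ and $v(q)=u(q)$. A step $d=a-s$ satisfies
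$\|d\|^{1+\alpha}\le M$. Integrating the bound of Lemma~\ref{lem:holder}
along this step gives
\begin{equation}\label{eq:normdrift}
\Delta\|\cdot\|(q)\le\lambda\cdot u(q)-w(u(q))+\frac{2M}{\|q\|^\alpha},
\qquad\text{if }\|q\|>M .
\end{equation}

\subsection{The Lyapunov Function}
Fix a vector $\mu$ with positive entries and $\rho(\mu)=1$, and let
$\lambda=(1-\eps)\mu$ with $0<\eps<1/\kappa$. From now on, $K$ is the cone
generated by $\Xi_\mu=\{\xi\in\Xi:\xi\cdot\mu=1\}$. As $\mu$ has no zero
entries, $K$ is the normal cone of $P$ at $\mu$. Hence
\begin{equation}\label{eq:K}
K=\{y\in\R_+^M:\ w(y)=\mu\cdot y\}.
\end{equation}
With this choice, the definition of $H$ is a dual form of the problem that
defines the lifting map in \cite{SW}. It plays the role of the projection
onto $K$ in \cite{MS,HM}.

Choose a basis $\xi^1,\dots,\xi^J\in\Xi_\mu$ of the span of $K$, so that
$J\le M$, and set
\[
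\zeta=\frac1{2mJ}\sum_{j=1}^J\xi^j,\qquad
\eta=\frac1{4M^2\kappa},\qquad
\delta=\frac1{\kappa\eps},\qquad
B=2\delta\Big(\frac{2m}\eta\Big)^{1/\alpha}.
\]

\begin{definition}
Let $\bar H(x)$ be the average of $H$ over the cube $x+[0,\delta]^M$, and
let
\[
L(x)=\bar H(x)-\zeta\cdot x .
\]
A vector $q\in\R_+^M$ is \emph{aligned} if $H(q)>0$ and
$\|u(q)-v(q)\|_*\le\eta$.
\end{definition}

We have $\zeta\in K$, $\|\zeta\|_*\le1/2$, and $\delta M/m\le B$. It follows
that $L$ is $\frac32$-Lipschitz for $\|\cdot\|$, and that
\begin{equation}\label{eq:LH}
H(q)/2\le L(q)\le H(q)+B,\qquad q\in\R_+^M .
\end{equation}

\begin{theorem}\label{thm:drift}
If the state $q$ is aligned and $L(q)>2B$, then
$\Delta L(q)\le-\eps/(4m)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:drift}}
By \eqref{eq:LH}, $H(q)>B$. If $\|z-q\|_\infty\le2\delta$, then
\eqref{eq:norms} gives
\[
\frac{\|z-q\|}{H(q)}\le\frac{2\delta m^{1/\alpha}}{B}
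=\Big(\frac\eta2\Big)^{1/\alpha}<1 .
\]
Thus $H(z)>0$ and, by Lemma~\ref{lem:holder},
\begin{equation}\label{eq:osc}
\|v(z)-v(q)\|_*\le\eta .
\end{equation}
Condition on the chosen schedule $s$, and let $d=a-s$. Since $\delta\ge1$
and $\|d\|_\infty\le1$, the bound \eqref{eq:osc} holds throughout each cube
$q+td+[0,\delta]^M$ with $t\in[0,1]$. The gradient $\nabla\bar H(q+td)$ is
the average of $v$ over that cube. In particular, $\bar v=\nabla\bar H(q)$
belongs to $K$ and satisfies $\|\bar v-u(q)\|_*\le2\eta$.

\medskip\noindent\textbf{a) The second-order term.}
The cubes for $t$ and for $0$ have a symmetric difference of volume at most
$2Mt\delta^{M-1}$. Subtracting $v(q)$ from both averages and using
\eqref{eq:osc}, we get $\|\nabla\bar H(q+td)-\bar v\|_*\le2Mt\eta/\delta$.
Since $\|d\|\le M/m$, integration over $t$ yields
\[
L(q+d)-L(q)\le(\bar v-\zeta)\cdot d+\frac{M^2\eta}{m\delta}
=(\bar v-\zeta)\cdot d+\frac{\eps}{4m}.
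\]
The conditional mean of $d$ is $-\eps\mu+(\mu-s)$. We treat these two parts
in turn.

\medskip\noindent\textbf{b) The spare capacity.}
By \eqref{eq:K} and \eqref{eq:w}, $v(z)\cdot\mu=w(v(z))\ge1/m$ on the cube.
Also, $\zeta\cdot\mu=1/(2m)$. Hence
$-\eps(\bar v-\zeta)\cdot\mu\le-\eps/(2m)$.

\medskip\noindent\textbf{c) The chosen schedule.}
We claim that $(\bar v-\zeta)\cdot(\mu-s)\le0$. If $\xi^j\cdot s=1$ for all
$j$, then $\mu-s$ is orthogonal to $K$, and the expression is zero.
Otherwise, one of the nonnegative numbers $1-\xi^j\cdot s$ is at least
$1/\kappa$, so that
\[
\zeta\cdot(\mu-s)\ge\frac1{2mM\kappa}.
\]
On the other hand, $u(q)\cdot(\mu-s)\le0$, because $s$ has maximum weight
and $\mu\in P$. Therefore
\[
\bar v\cdot(\mu-s)\le\|\bar v-u(q)\|_*\,\|\mu-s\|
\le\frac{2\eta M}m=\frac1{2mM\kappa},
\]
which proves the claim.

\medskip
Adding the three estimates gives
$\Delta L(q)\le\eps/(4m)-\eps/(2m)=-\eps/(4m)$. \qed

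\section{Proofs of the Upper Bounds}\label{sec:upper}

\subsection{From Drift to Steady State}
We use two standard tools. In both, $V$ is a nonnegative Lipschitz function
of the state that changes by at most $\nu$ in one step, and $b,\gamma>0$.
The first is Theorem 1 of Bertsimas, Gamarnik, and Tsitsiklis, in a slightly
weakened form.

\begin{proposition}[\cite{BGT}]\label{prop:bgt}
If $\Delta V\le-\gamma$ on $\{V>b\}$, then
$\Pb(V(Q)>b+2\nu\ell)\le(\nu/(\nu+\gamma))^{\ell+1}$ for every integer
$\ell\ge0$.
\end{proposition}

The second allows the drift inequality to fail on a set $A$ of states.

\begin{lemma}\label{lem:mean}
If $\Delta V\le-\gamma$ on $\{V>b\}\setminus A$, and $X=(V(Q)-b)^+$, then
\[
\E X\le\frac{\nu^2}{2\gamma}+\Big(1+\frac\nu\gamma\Big)\E[X;\ Q\in A].
\]
\end{lemma}

\begin{proof}
The drift of $((V-b)^+)^2/2$ is at most $(V-b)^+\Delta V+\nu^2/2$, and its
stationary mean is zero. Hence
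$0\le-\gamma\E X+(\gamma+\nu)\E[X;Q\in A]+\nu^2/2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:load}(a).}
By \eqref{eq:w} and \eqref{eq:normdrift}, the drift of $\|\cdot\|$ is at
most $-\eps/(2m)$ whenever $\|q\|>b=(4mM/\eps)^{1/\alpha}$.
Lemma~\ref{lem:mean}, with $\nu=M/m$ and $A=\emptyset$, gives
\[
\E\|Q\|_1\le m\,\E\|Q\|\le M(4M/\eps)^{1/\alpha}+M^2/\eps
\le2M(4M/\eps)^{1/\alpha}. \qquad\Box
\]

\subsection{Large States Are Rarely Unaligned}
We return to the setting of Theorem~\ref{thm:drift}. The next lemma is a
steady-state form of multiplicative state space collapse \cite{SW}, proved
by a drift argument in the manner of \cite{ES}. Its constants are not
explicit, but they will not enter the final bound.

\begin{lemma}\label{lem:ssc}
There are constants $c\in(0,1/3]$ and $C,\eps_0>0$, depending only on $\cS$,
$\mu$, and $\alpha$, such that the function $Z(q)=(1-c)\|q\|-H(q)$ has the
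following properties:
\begin{itemize}
\item[(i)] if $q$ is not aligned, then $Z(q)\ge c\|q\|$;
\item[(ii)] if $\eps\le\eps_0$, then $\Pb(Z(Q)>x)\le Ce^{-x/C}$ for all
$x\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Alignment is invariant under scaling, so consider the compact set
$\Sigma=\{q\ge0:\|q\|=1\}$. If $q\in\Sigma$ and $H(q)=1$, then $v(q)$
maximizes $p\cdot q$ over the whole dual unit ball, and so $v(q)=u(q)$. By
continuity, all points of $\Sigma$ near such a $q$ are aligned. By
compactness, there is $c\in(0,1/3]$ such that $H\le1-2c$ at all unaligned
points of $\Sigma$. This proves (i).

If $q\in\Sigma$ and $Z(q)\ge0$, then $H(q)<1=u(q)\cdot q$, and so
$u(q)\notin K$. By \eqref{eq:K} and compactness, there is $c'>0$ such that
$w(u(q))-\mu\cdot u(q)\ge c'$ for all nonzero $q\ge0$ with $Z(q)\ge0$.

Next, let $p$ be any maximizer in the definition of $H(q)$. It is a
subgradient of $H$ at $q$, and $p\cdot s\le w(p)=p\cdot\mu$ for every
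schedule $s$. Thus $\Delta H(q)\ge-\eps\,p\cdot\mu\ge-\eps M$. Suppose that
$Z(q)>z_0\ge2M$. Then $\|q\|>z_0$, and \eqref{eq:normdrift} gives
\[
\Delta Z(q)\le(1-c)\big(-c'+2Mz_0^{-\alpha}\big)+\eps M\le-c'/2,
\]
provided that $z_0$ is large and $\eps_0$ is small. Since $Z$ changes by at
most $2M$ in one step, $Z^+$ has the same drift as $Z$ at these states.
Proposition~\ref{prop:bgt}, applied to $Z^+$, proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}(a)}
Fix $\mu$ with $\rho(\mu)=1$. Queues with $\mu_i=0$ are empty in steady
state, and deleting them increases neither $M$ nor $\kappa$. We may
therefore assume that $\mu$ has positive entries.

By Theorem~\ref{thm:drift}, Lemma~\ref{lem:mean} applies to $V=L$, with
$b=2B$, $\gamma=\eps/(4m)$, $\nu=2M/m$, and $A$ the set of unaligned states.
If $q\in A$ and $L(q)>2B$, then \eqref{eq:LH} and Lemma~\ref{lem:ssc}(i)
give $\|q\|>B$ and $L(q)-2B\le\|q\|\le Z(q)/c$. Hence
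\[
\E[(L(Q)-2B)^+;\ Q\in A]\le c^{-1}\,\E[Z(Q);\ Z(Q)>cB].
\]
As $B$ is proportional to $1/\eps$, Lemma~\ref{lem:ssc}(ii) shows that this
is exponentially small in $1/\eps$. It follows that
\[
\E L(Q)\le2B+\frac{8M^2}{m\eps}+o(1),\qquad\eps\downarrow0 .
\]
Moreover, $\|q\|=(H(q)+Z(q))/(1-c)\le3L(q)+\frac32Z(q)^+$, and $\E Z(Q)^+$
stays bounded. Thus
\[
\eps\,\E\|Q\|_1\le6m\eps B+24M^2+o(1).
\]
Finally, since $m^{1+1/\alpha}=M$,
\[
m\eps B=\frac{2m}{\kappa}(8mM^2\kappa)^{1/\alpha}
=16M^3(8M^2\kappa)^{1/\alpha-1},
\]
and the stated bound follows. \qed

\section{A General Lower Bound}\label{sec:lower}

We will add two queues with the following properties. Serving one without
the other wastes $1/\kappa$ of a timeslot, so this can happen only at rate
$O(\kappa\eps)$. The difference of their lengths is then almost a random
walk, and has size at least of order $1/(\kappa\eps)$. At the same time, the
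policy keeps their weights below roughly $1/\kappa$ times the maximum
weight. Some other queue must therefore be longer by a factor of about
$\kappa^{1/\alpha}$. The two powers of $\kappa$ cancel when $\alpha=1$, and
leave $\kappa^{1/\alpha-1}$ when $\alpha<1$.

\subsection{Two Consequences of Stationarity}
Stationarity implies that $\E s=\lambda$. The first lemma is the usual
Lyapunov estimate.

\begin{lemma}\label{lem:balance}
For every $\alpha>0$, we have
$\E w(Q^\alpha)\le\sum_i\lambda_i\E(Q_i+1)^\alpha$. In particular, if
$\alpha\le1$ and each schedule serves at most $k$ queues, then
$\E[w(Q^\alpha)-\lambda\cdot Q^\alpha]\le k$.
\end{lemma}

\begin{proof}
Let $F(x)=\sum_{j=1}^xj^\alpha$. Then
$F(Q_i-s_i+a_i)-F(Q_i)\le-s_iQ_i^\alpha+a_i(Q_i+1)^\alpha$. Sum over $i$ and
take expectations. For the second claim, use $(x+1)^\alpha\le x^\alpha+1$
and $\|\lambda\|_1\le k$.
\end{proof}

The second lemma says that two queues that are almost always served together
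cannot both stay short. A related trade-off between mean queue length and
the rate of corrective actions appears for matching models in
\cite[Corollary 5.3]{Ma}. We need a bound on fractional moments.

\begin{lemma}\label{lem:pair}
Suppose that two distinct queues $i,j$ have the same arrival rate, lying in
$[1/4,3/4]$, and that $\Pb(s_i\ne s_j)\le2\beta$ for some
$\beta\in(0,1/36]$. Then
\[
\E[Q_i^\alpha+Q_j^\alpha]\ge\tfrac12(36\beta)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $D=Q_i-Q_j$, $\tilde D=D-s_i+s_j$, and $X=a_i-a_j$. The variable $X$ is
symmetric, takes values in $\{-1,0,1\}$, and is independent of $\tilde D$.
Also, $\Pb(X\ne0)\ge3/8$. Since $\tilde D+X$ has the law of $D$, for every
integer $\ell$ we have
\[
\E|D-\ell|=\E|\tilde D+X-\ell|
=\E|\tilde D-\ell|+\Pb(X\ne0)\,\Pb(\tilde D=\ell).
\]
As $\E|D-\tilde D|\le2\beta$, we obtain $\Pb(\tilde D=\ell)\le6\beta$.
Adding the independent variable $X$ preserves this bound, so
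$\Pb(D=\ell)\le6\beta$ for all $\ell$.

Let $x=1/(36\beta)\ge1$. At most $3x$ integers satisfy $|\ell|<x$. Hence
$\max(Q_i,Q_j)\ge|D|\ge x$ with probability at least $1-18\beta x=1/2$.
\end{proof}

\subsection{Adding Two Queues}
Let $\cS$ be a network with $M$ queues, and let $\xi\ge0$ satisfy
$\xi\cdot\sigma\le1$ for all $\sigma\in\cS$. Suppose that we are given
schedules $\sigma^0,\dots,\sigma^N$, real numbers $c_j$, a probability
vector $(\pi_1,\dots,\pi_N)$, and numbers $R\ge1$ and $\Gamma\ge0$, such
that
\begin{equation}\label{eq:data}
\xi\cdot\sigma^0=1-\frac1R,\qquad
\sigma^0=\sum_{j=1}^Nc_j\sigma^j,\qquad
\xi\cdot\sigma^j=1\ \text{ and }\ c_j\le\Gamma\pi_j\quad(1\le j\le N).
\end{equation}
Let $\cS^+$ consist of the schedules $(\sigma,0,0)$ for $\sigma\in\cS$,
together with all subsets of $(\sigma^0,1,1)$. Define
\[
\mu=\tfrac12(\sigma^0,1,1)+\tfrac12\sum_{j=1}^N\pi_j(\sigma^j,0,0).
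\]

\begin{proposition}\label{prop:lower}
The vector $\mu$ has load $1$ in $\cS^+$. Suppose that $\alpha\in(0,1)$,
that each schedule of $\cS^+$ serves at most $k$ queues, and that
$\lambda=(1-\eps)\mu$ with $0<\eps\le1/(36R)$. Then, under MW-$\alpha$,
\begin{equation}\label{eq:lower}
k^{1-\alpha}\big(\E\|Q\|_1\big)^\alpha\ge
R\Big(\tfrac12(36R\eps)^{-\alpha}-2\Gamma k\Big).
\end{equation}
In particular,
$\liminf_{\eps\downarrow0}\eps\,\E\|Q\|_1\ge
\frac1{72}\big(\frac R{2k}\big)^{1/\alpha-1}$.
\end{proposition}

\begin{proof}
The vector $\xi'=(\xi,1/R,0)$ satisfies $\xi'\cdot\sigma\le1$ on $\cS^+$,
and $\xi'\cdot\mu=1$. Since $\mu$ is a mixture of schedules, its load is
exactly $1$.

The nonnegative variable $1-\xi'\cdot s$ has mean $1-\xi'\cdot\lambda=\eps$.
If $s_{M+1}=0$ and $s_{M+2}=1$, then $s\le(\sigma^0,0,1)$, and this variable
is at least $1/R$. That event therefore has probability at most $R\eps$. The
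same argument applies with the two queues interchanged, so
$\Pb(s_{M+1}\ne s_{M+2})\le2R\eps$. Both queues have arrival rate
$(1-\eps)/2$. Writing $y=Q^\alpha$, we obtain from Lemma~\ref{lem:pair} that
\begin{equation}\label{eq:small}
\E[y_{M+1}+y_{M+2}]\ge\tfrac12(36R\eps)^{-\alpha}.
\end{equation}

Now write $w=w(y)$ for the maximum weight in $\cS^+$, and regard each
$\sigma^j$ as a vector of length $M+2$ by appending two zeros. By
\eqref{eq:data}, $\sum_jc_j=1-1/R$. No schedule has weight greater than $w$,
and so
\begin{align*}
y_{M+1}+y_{M+2}\le w-y\cdot\sigma^0
&=\frac wR+\sum_{j=1}^Nc_j(w-y\cdot\sigma^j)\\
&\le\frac wR+\Gamma\sum_{j=1}^N\pi_j(w-y\cdot\sigma^j)
\le\frac wR+2\Gamma(w-\mu\cdot y).
\end{align*}
Since $\lambda\le\mu$, Lemma~\ref{lem:balance} gives
$\E[w-\mu\cdot y]\le k$. Together with \eqref{eq:small}, this shows that
$\E w$ is at least the right-hand side of \eqref{eq:lower}.

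By concavity, $w\le k^{1-\alpha}\|Q\|_1^\alpha$, and Jensen's inequality
completes the proof of \eqref{eq:lower}. For the last claim, multiply
\eqref{eq:lower} by $\eps^\alpha$ and let $\eps\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}(b)}
Choose $\xi\in\Xi$ and $\sigma^0\in\cS$ with $\xi\cdot\sigma^0=1-1/\kappa$.
Expand $\sigma^0$ in a basis $\sigma^1,\dots,\sigma^M$ of tight schedules.
Then \eqref{eq:data} holds with $R=\kappa$, $\pi_j=1/M$, and
$\Gamma=M\max_j|c_j|$. Proposition~\ref{prop:lower}, with $k=M+2$, gives the
lower bound.

It remains to compute $\kappa(\cS^+)$. It is at least $\kappa$, because
$\cS$ is obtained from $\cS^+$ by deleting queues. For the converse, let
$\bar\Xi$ consist of the elements of $\Xi$ with any set of entries replaced
by zeros. Linear programming duality shows that the nonnegative vectors $y$
with $y\cdot\sigma\le1$ on $\cS$ form the set
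$\operatorname{conv}\bar\Xi$.

For $y\in\bar\Xi$ and $\sigma\in\cS$, the slack $1-y\cdot\sigma$ is either
zero or at least $1/\kappa$, because $\cS$ is downward closed. The same is
true of each entry of $y$. Indeed, given $\xi\in\Xi$ and $i$, some tight
schedule $\sigma$ has $\sigma_i=1$, and then
$\xi_i=1-\xi\cdot(\sigma-e_i)$.

Let $t(y)=1-y\cdot\sigma^0$. Each normalized facet normal of $\cS^+$ is an
extreme point of
\[
\{(y,b,b'):\ y\in\operatorname{conv}\bar\Xi,\quad b,b'\ge0,\quad
b+b'\le t(y)\}.
\]
Since $t$ is affine and nonnegative on $\operatorname{conv}\bar\Xi$, this
set is the convex hull of the points $(y,0,0)$, $(y,t(y),0)$, and
$(y,0,t(y))$ with $y\in\bar\Xi$. At a schedule of $\cS^+$, the slack of such
a point is either $1-y\cdot\sigma$ with $\sigma\in\cS$, or
$y\cdot(\sigma^0-\sigma)$ with $\sigma\le\sigma^0$. In both cases, it is
zero or at least $1/\kappa$. Hence $\kappa(\cS^+)\le\kappa$. \qed

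\section{Worst-Case Networks}\label{sec:worst}

\subsection{Proof of Theorem~\ref{thm:worst}(a): $\alpha\ge1$}
Let $x=(\E w(Q^\alpha))^{1/\alpha}$. Lemma~\ref{lem:balance}, Minkowski's
inequality, and \eqref{eq:w} give $x\le(1-\eps)^{1/\alpha}x+M^{1/\alpha}$.
Since $(1-\eps)^{1/\alpha}\le1-\eps/\alpha$, we have
$x\le\alpha M^{1/\alpha}/\eps$. Finally,
$\E\|Q\|_1\le M\,\E\|Q\|_\infty\le Mx$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}(b): $\alpha\in(0,1)$}
By Theorem~\ref{thm:kappa}, it suffices to show that the largest slack ratio
of a network with $M$ queues is $M^{(1/2+o(1))M}$. Replacing $M$ by $M-2$
does not change this expression.

For the upper bound, each $\xi\in\Xi$ solves $A\xi=\mathbf 1$, where the
rows of $A$ are linearly independent tight schedules. By Cramer's rule,
every slack $1-\xi\cdot\sigma$ is an integer multiple of $1/|\det A|$.
Hadamard's inequality then gives $\kappa\le M^{M/2}$.

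For the lower bound, we use the following result, whose proof extends a
construction of H\aa stad.

\begin{theorem}[Alon and V\~u \cite{AV}]
Let $\chi(M)$ be the largest absolute value of an entry of the inverse of an
invertible $M\times M$ matrix with entries in $\{0,1\}$. Then
$\chi(M)=M^{(1/2+o(1))M}$.
\end{theorem}

Take an extremal matrix $A$, and a row $g$ of $A^{-1}$ with
$\|g\|_\infty=\chi(M)$. The function $g\cdot x$ equals $1$ at one column of
$A$. It vanishes at the origin and at the other $M-1$ columns, and these $M$
points are affinely independent.

Reflect the cube by setting $x_i'=1-x_i$ if $g_i>0$, and $x'_i=x_i$
otherwise. Then $g\cdot x=G-|g|\cdot x'$, where $G=\sum_ig_i^+\ge1$. Let
\[
\xi=|g|/G,\qquad \cS=\{\sigma\in\{0,1\}^M:\ \xi\cdot\sigma\le1\}.
\]
The set $\cS$ is downward closed. It contains a point with slack $1/G$, and
$M$ affinely independent tight points. The latter are linearly independent,
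because their hyperplane misses the origin. Every coordinate is thus equal
to $1$ in some tight point, so $|g_i|\le G$ and $e_i\in\cS$ for all $i$.
Hence $\cS$ is a network, $\xi\in\Xi$, and $\kappa(\cS)\ge G\ge\chi(M)$.
\qed

\subsection{A Chain of Pentagons}
We now construct $\mathcal N_n$. Take queues $(j,i)$, for $1\le j\le n$ and
$1\le i\le5$. The maximal schedules are
\[
E_{j,i}=\{(j,i),(j,i+1)\}\quad(1\le i\le4),\qquad
T_j=\{(j,5),(j,1),(j-1,2)\},
\]
where $(0,2)$ is omitted from $T_1$. Let
\[
\xi_{(j,i)}=2^{-j}\ \text{ for odd }i,\qquad
\xi_{(j,i)}=1-2^{-j}\ \text{ for even }i .
\]
Each of the $5n$ maximal schedules then satisfies $\xi\cdot\sigma=1$.

Let $z_j=e_{(j,2)}$, and $z_0=0$. Viewing schedules as vectors, we have
\[
2z_j=E_{j,1}+E_{j,2}-E_{j,3}+E_{j,4}-T_j+z_{j-1},
\]
and therefore
\[
z_n=\sum_{j=1}^n2^{j-n-1}\big(E_{j,1}+E_{j,2}-E_{j,3}+E_{j,4}-T_j\big).
\]
The absolute values of the coefficients sum to less than $5$. Take $\pi$
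proportional to these absolute values. Then \eqref{eq:data} holds with
$\sigma^0=z_n$, $R=2^n$, and $\Gamma=5$. Let $\mathcal N_n$ be the resulting
network $\cS^+$. It has $5n+2$ queues, and we can take $k=3$.

To see that $\mathcal N_n$ is a conflict graph network, join two queues by
an edge if some schedule contains both. The resulting graph consists of $n$
pentagons and one further edge, between the two new queues. In addition,
each vertex $(j,2)$ is joined to both ends of one edge of the next pentagon
or, if $j=n$, to the two new queues. The only triangles are $T_2,\dots,T_n$
and the new schedule, and these are disjoint. Thus the schedules are exactly
the cliques of this graph, which are the independent sets of its complement.

\paragraph{Proof of Theorem~\ref{thm:worst}(c).}
Apply Proposition~\ref{prop:lower} with $R=2^n$ and $k=3$. \qed

\paragraph{Proof of Theorem~\ref{thm:load}(b).}
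Let $b=120^{-1/\alpha}/36$ and $\eps_\alpha=b/2$. Given
$\eps\le\eps_\alpha$, choose $n\ge1$ such that $R=2^n$ satisfies
$b/(2\eps)<R\le b/\eps$. Since $b<1/2$, we have
$M=5n+2\le5\log_2(1/\eps)$. Also, $(36R\eps)^{-\alpha}\ge120$ and
$2\Gamma k=30$. For $\lambda=(1-\eps)\mu$, inequality \eqref{eq:lower}
therefore gives
\[
3\big(\E\|Q\|_1\big)^\alpha\ge30R\ge15b/\eps .
\]
This is the required lower bound, with $c_\alpha=(5b)^{1/\alpha}$. Under
MW-$1$, Lemma~\ref{lem:balance} and \eqref{eq:w} give
$\eps\,\E w(Q)\le3$, and hence $\E\|Q\|_1\le3M/\eps$. \qed

\section{Discussion}\label{sec:disc}
The bound of \cite{STZ} on the rate of tail decay has the same form for all
$\alpha>0$, but the mean backlog behaves very differently on the two sides
of $\alpha=1$. For $\alpha\ge1$, it obeys a polynomial bound that ignores
the shape of the capacity region. For $\alpha<1$, a nearly tight schedule
can cost a factor of about $\kappa^{1/\alpha-1}$. Input-queued switches, on
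which the case for small $\alpha$ was first made, have $\kappa=1$, so they
cannot exhibit this dependence on $\kappa$.

Two questions remain open. First, Theorem~\ref{thm:kappa}(a) takes the limit
along a fixed ray. We do not know whether a bound of the same order holds
uniformly over all arrival vectors of load less than $1$. Second, the slack
ratio describes the worst case among networks with given parameters. It
would be useful to have an estimate that is sharp for each individual
network and traffic pattern.

\appendix
\section{The Polynomial Factor in the Upper Bound}
The degree of the polynomial in Theorem~\ref{thm:kappa}(a) grows in
proportion to $1/\alpha$. Growth of this order is necessary, even when
$\kappa=1$.

\begin{proposition}
Let $\cS$ be the network whose conflict graph is a star with center $0$ and
leaves $1,\dots,2n$. Then $\kappa(\cS)=1$, and
$C_\alpha(\cS)\ge\frac1{36}(n/2)^{1/\alpha}$ for every $\alpha\in(0,1)$.
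\end{proposition}

\begin{proof}
The facet inequalities given by $\Xi$ are $x_0+x_i\le1$, so $\kappa=1$. Let
every entry of $\mu$ be $1/2$, let $\lambda=(1-\eps)\mu$ with
$\eps\le1/36$, and write $y=Q^\alpha$. Since
$w(y)-\mu\cdot y\ge\frac12(\sum_{i\ge1}y_i-y_0)$, Lemma~\ref{lem:balance}
gives $\E y_0\ge\sum_{i\ge1}\E y_i-4n$.

If leaf $j$ is served and leaf $i$ is not, then $1-s_0-s_i=1$. This has
probability at most $\E[1-s_0-s_i]=\eps$. Applying Lemma~\ref{lem:pair}, with
$\beta=\eps$, to $n$ disjoint pairs of leaves, we obtain
\[
(\E Q_0)^\alpha\ge\E y_0\ge\frac n2(36\eps)^{-\alpha}-4n .
\]
Multiply by $\eps^\alpha$ and let $\eps\downarrow0$.
\end{proof}

Taking $n=3$ gives a fixed network with seven queues whose heavy-traffic
constant grows at least exponentially in $1/\alpha$ as $\alpha\downarrow0$.

\end{document}
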